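\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\cd}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}

\title{Faithfulness and Stability of Conditional Independence\\ in Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known characterizations of conditional independence in a determinantal point process (DPP) fix the value of the conditioning variables. We remove this restriction and show that every DPP with a Hermitian kernel is faithful to the bidirected graph of the kernel. We then prove that faithfulness is stable: approximate conditional independence forces the kernel to be close to a block diagonal one. The rate depends on the expected number of points but not on the size of the base set, and it is optimal up to a constant factor. These results hold for all strongly Rayleigh distributions, and they extend to DPPs on infinite and continuous spaces.
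\end{abstract}

\section{Introduction}

A determinantal point process (DPP) on a finite set $V$ is a random subset $Y$ whose inclusion probabilities are the principal minors of a Hermitian matrix $0\preceq K\preceq I$:
\[
P(S\subseteq Y)=\det(K_S),\qquad S\subseteq V.
\]
DPPs are a basic model of negative dependence \citep{lyo03,bbl09}, and they are widely used to select diverse subsets in machine learning. In their survey, \citet{kul12} asked for a simple description of the conditional independences of a DPP.

The existing characterizations treat one value of the conditioning variables at a time. Let $X$ be the indicator vector of $Y$. The main theorem of \citet{sad19} states that, for positive definite $K$ and disjoint $A,B,C$,
\begin{equation}\label{eq:sr}
X_A\ci X_B\cd X_C=1_C\iff \big((K_{A\cup B\cup C})^{-1}\big)_{A,B}=0 .
\end{equation}
They also show that a DPP is Markov to the bidirected graph of the non-zero entries of $K$. They state that faithfulness to this graph can fail, and ask for which kernels it holds.

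Our aim is to describe all the conditional independences of a DPP, both exact and approximate. We obtain the following results.
\begin{enumerate}
\item Faithfulness holds for \emph{every} kernel. That is, $X_A\ci X_B\cd X_C$ if and only if $K_{A\cup B\cup C}$ is block diagonal, with $A$ in one block and $B$ in the other (Theorem~\ref{thm:exact}). This also decides every statement in which only some conditioning variables are fixed, and \eqref{eq:sr} is a special case (Corollary~\ref{cor:context}). It corrects the claim that DPPs can be unfaithful (Example~\ref{ex:sr}).

\item The dependence carried by a path cannot be cancelled by the rest of the graph. For any path $i=v_0,v_1,\dots,v_{m+1}=j$ with inner nodes in $C$,
\[
\E\,|\Cov(X_i,X_j\cd X_C)|\ \ge\ 9^{-m}\,
\frac{|K_{v_0v_1}K_{v_1v_2}\cdots K_{v_mv_{m+1}}|^2}{K_{v_1v_1}\cdots K_{v_mv_m}}
\]
(Theorem~\ref{thm:path}).

\item The characterization is stable. Suppose that $A\cup B\cup C$ contains at most $\kappa$ points on average, and that the mean conditional covariance of $|Y\cap A|$ and $|Y\cap B|$ given $X_C$ has modulus at most $\delta$. Then, as $\delta\to0$, the matrix $K_{A\cup B\cup C}$ is within Frobenius distance
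\[
O\!\left(\kappa\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)
\]
of a kernel for which the independence is exact. This does not depend on $|V|$, and the order is optimal (Theorem~\ref{thm:cut}).

\item The exact characterization and its stable version hold for DPPs on any locally compact Polish space (Theorem~\ref{thm:general}).
\end{enumerate}
The first three results are proved for all strongly Rayleigh distributions, including fixed-size DPPs, with $-\Cov(X_u,X_v)$ in place of $|K_{uv}|^2$. The first needs only the Rayleigh property. It is a counterpart, for negative dependence, of the theorem of \citet{fal17} that an $\mathrm{MTP}_2$ distribution whose independence model is a graphoid is faithful to its undirected graph.

Apart from \citet{sad19}, the closest work is that of \citet{tad14}. He proves \eqref{eq:sr} in terms of Schur complements, characterizes marginal independence, and gives sufficient graphical conditions in other contexts. Conditional kernels of DPPs are known to form martingales \citep{lyo03,bqs21}. For DPPs, this and Jensen's inequality already give the monotonicity in Proposition~\ref{prop:mono}(a). Other borrowed ideas are credited where they are used. We do not know of earlier versions of Theorems~\ref{thm:exact}--\ref{thm:general}.

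\section{Preliminaries}
This section fixes the notation and lists the facts that we take from the literature. The set $V$ is finite until Section~\ref{sec:general}.

\subsection{Determinantal point processes}
Let $X$ be a random vector in $\{0,1\}^V$ with distribution $P$, and let $Y=\{v:X_v=1\}$. For $u\ne v$ and disjoint $A,B$ we write
\[
N_A=|Y\cap A|,\quad q_S=P(X_S=1_S),\quad p_v=q_{\{v\}},\quad
w_{uv}=-\Cov(X_u,X_v),\quad w(A,B)=\sum_{u\in A,\,v\in B}w_{uv}.
\]
Note that $w_{uv}\le p_up_v$. For a DPP, $p_v=K_{vv}$ and $w_{uv}=|K_{uv}|^2$. The kernel may be complex and may have eigenvalues $0$ and $1$.

For $D\subseteq V$ and $x\in\{0,1\}^D$, let $I_x$ be the diagonal matrix with entries $1-x_v$. Inclusion--exclusion gives $P(X_D=x)=|\det(K_D-I_x)|$. If this is positive, then given $X_D=x$ the process on $\bar D=V\setminus D$ is a DPP with kernel
\begin{equation}\label{eq:cond}
K^x=K_{\bar D}-K_{\bar D,D}\,(K_D-I_x)^{-1}K_{D,\bar D}.
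\end{equation}
This follows from Proposition~3(b) of \citet{tad14} by taking a Schur complement.

\subsection{Rayleigh distributions}
Define
\[
g(z)=\E\prod_{v}z_v^{X_v},\qquad \Delta_{uv}=\partial_ug\,\partial_vg-g\,\partial_u\partial_vg .
\]
The distribution $P$ is \emph{Rayleigh} if $\Delta_{uv}\ge0$ on $(0,\infty)^V$ for all $u\neq v$. It is \emph{strongly Rayleigh} if the same holds on $\mathbb R^V$, which is equivalent to the usual definition by stability of $g$ \citep[Theorem~4.1]{bbl09}.

The \emph{tilt} of $P$ by $z\in(0,\infty)^V$ is the distribution $P(x)\prod_v z_v^{x_v}/g(z)$. Under it, $-\Cov(X_u,X_v)$ equals $z_uz_v\Delta_{uv}(z)/g(z)^2$. Both classes are closed under tilting, marginalization and conditioning on values of coordinates. To see this, rescale the variables, set $z_k=1$, or send $z_k$ to $0$ or $\infty$.

For Rayleigh $P$ we have $w_{uv}\ge0$, so conditioning on $X_k=1$ does not increase any other $p_v$. By induction,
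\begin{equation}\label{eq:had}
q_S\le\prod_{v\in S}p_v .
\end{equation}
Hence, if $\E N_U\le\kappa$, the factorial moments of $N_U$ are at most those of a Poisson variable with mean $\kappa$. In particular,
\begin{equation}\label{eq:mom}
\E\,4^{N_U}\le e^{3\kappa},\qquad \E N_U^4\le(\kappa+2)^4 .
\end{equation}

We use two results of \citet{bbl09}. First, DPPs are strongly Rayleigh, and so are DPPs conditioned on their cardinality (Sections~3.3 and~4.3 there). Second, every strongly Rayleigh distribution is a marginal of one for which $|Y|$ is constant (Section~4.1 there). In the latter distribution the covariances in each row sum to zero. Therefore every strongly Rayleigh $P$ satisfies
\begin{equation}\label{eq:dd}
\sum_{u\ne k}w_{uk}\le\Var X_k,\qquad k\in V.
\end{equation}

\subsection{Graphical models}
Throughout, $A,B,C$ are disjoint subsets of $V$, and $U=A\cup B\cup C$. We abbreviate $X_A\ci X_B\cd X_C$ to $A\ci B\cd C$, and we use the decomposition, weak union and contraction properties of this relation \citep{lau96}.

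Let $G_b(P)$ be the bidirected graph on $V$ with an edge $uv$ whenever $w_{uv}\neq0$. Paths have distinct nodes, and $\pi^\circ$ denotes the set of inner nodes of a path $\pi$. We write $A\perp_b B\cd C$ if no path $\pi$ from $A$ to $B$ has $\pi^\circ\subseteq C$. The distribution is \emph{Markov} to $G_b(P)$ if $A\perp_bB\cd C$ always implies $A\ci B\cd C$. It is \emph{faithful} to $G_b(P)$ if the two relations coincide.

We attach a number to each of the two relations. Let $w(A,B\cd X_C)=-\Cov(N_A,N_B\cd X_C)$, and let $w(A,B\cd 1_C)$ be its value on the event $X_C=1_C$. A \emph{cut} is a partition $(A',B')$ of $U$ with $A\subseteq A'$ and $B\subseteq B'$. Put
\[
\delta(A,B\cd C)=\E\,w(A,B\cd X_C),\qquad
\eta(A,B\cd C)=\min_{\text{cuts}}w(A',B').
\]
For Rayleigh $P$ both are non-negative, and $\eta(A,B\cd C)=0$ if and only if $A\perp_bB\cd C$.

\section{DPPs and Conditional Independence}
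We begin with the effect of revealing a single coordinate.

\begin{lemma}\label{lem:one}
For any binary vector and distinct $u,v,k$,
\[
\delta(u,v\cd k)=w_{uv}+\frac{w_{uk}w_{kv}}{\Var X_k},
\]
where the fraction is read as $0$ if $X_k$ is constant.
\end{lemma}
\begin{proof}
Since $X_k$ is binary, $\E(X_u\cd X_k)=p_u-w_{uk}(X_k-p_k)/\Var X_k$, and likewise for $v$. Now apply the law of total covariance.
\end{proof}

\begin{prop}\label{prop:mono}
(a) If $P$ is Rayleigh and $C'\subseteq C$, then $\delta(A,B\cd C')\le\delta(A,B\cd C)$.

(b) If $P$ is strongly Rayleigh, then $\delta(A,B\cd C)\le\eta(A,B\cd C)$.
\end{prop}
\begin{proof}
(a) Lemma~\ref{lem:one} gives $w(A,B)\le\delta(A,B\cd k)$. Apply this to the conditional distributions given $X_{C'}$ and average. This adds one element to $C'$, and we iterate.

(b) Let $(A',B')$ be a cut and $k\in A'\cap C$. By Lemma~\ref{lem:one} and \eqref{eq:dd},
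\[
\delta(A'\setminus k,B'\cd k)=w(A'\setminus k,B')+\frac{w(A'\setminus k,k)}{\Var X_k}\,w(k,B')\le w(A',B').
\]
The same holds with the two sides exchanged, and in every conditional distribution. So we can move the elements of $C$ into the conditioning set one at a time without increasing $\delta$. This gives $\delta(A,B\cd C)\le w(A',B')$.
\end{proof}

\begin{lemma}\label{lem:zero}
If $P$ is Rayleigh, then $A\ci B\cd C$ if and only if $\delta(A,B\cd C)=0$.
\end{lemma}
\begin{proof}
Independence clearly gives $\delta=0$. Conversely, $\delta=0$ forces $w(A,B\cd X_C)=0$ almost surely. It is therefore enough to show that $w(A,B)=0$ implies $A\ci B$ for every Rayleigh distribution.

We use induction on $|A|+|B|$. Two uncorrelated binary variables are independent, so by symmetry we may assume $|A|\ge2$. Take $k\in A$. Since $w(k,B)=0$, induction gives $k\ci B$, and Lemma~\ref{lem:one} gives $\delta(A\setminus k,B\cd k)=0$. Induction in the conditional distributions given $X_k$ yields $A\setminus k\ci B\cd k$. By contraction, $A\ci B$.
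\end{proof}

We can now give the exact characterization. The point is that a conditional independence survives every tilt, and Proposition~\ref{prop:mono} turns this into a polynomial identity.

\begin{theorem}\label{thm:exact}
If $P$ is Rayleigh, then $A\ci B\cd C$ if and only if $A\perp_bB\cd C$. In particular, for a DPP, $A\ci B\cd C$ if and only if $K_{A',B'}=0$ for some cut $(A',B')$.
\end{theorem}
\begin{proof}
If $A\perp_bB\cd C$, some cut has $w(A',B')=0$. Then $A'\ci B'$ by Lemma~\ref{lem:zero}, and $A\ci B\cd C$ by weak union.

Conversely, let $A\ci B\cd C$, and fix $i\in A$ and $j\in B$. We must show that no path joins $i$ to $j$ through $C$. By marginalizing we may assume $V=C\cup\{i,j\}$. Since $i\ci j\cd C$, we can write $P(x)=f_1(x_i,x_C)f_2(x_j,x_C)$. Tilting preserves this form. By Proposition~\ref{prop:mono}(a), every tilt of $P$ therefore satisfies
\[
0\le w_{ij}\le\delta(i,j\cd C)=0 .
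\]
Thus $\Delta_{ij}$ vanishes on $(0,\infty)^V$, so it is the zero polynomial.

The rest is a standard factorization argument. Write $g=g_{00}+g_{10}z_i+g_{01}z_j+g_{11}z_iz_j$ with $g_{ab}\in\mathbb R[z_C]$. Then $\Delta_{ij}=g_{10}g_{01}-g_{00}g_{11}$. A singular $2\times2$ matrix over a unique factorization domain is the product of a column and a row over that domain. Hence $g=g_1g_2$, where $g_1$ does not involve $z_j$ and $g_2$ does not involve $z_i$. As $g$ has degree at most one in each variable, no variable occurs in both factors. So $V$ splits into two independent blocks, one containing $i$ and the other $j$. No edge of $G_b(P)$ joins these blocks.
\end{proof}

Applying the theorem to the conditional DPP \eqref{eq:cond} decides all context-specific statements as well.

\begin{coro}\label{cor:context}
For a DPP, let $D$ be disjoint from $U$ and let $P(X_D=x)>0$. Then $X_A\ci X_B\cd (X_C,\,X_D=x)$ if and only if $K^x_{A',B'}=0$ for some cut $(A',B')$ of $U$.
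\end{coro}

For $C=\varnothing$, $x=1_D$ and positive definite $K$, the condition says that the Schur complement of $K_D$ in $K_{A\cup B\cup D}$ is block diagonal. Its inverse is the $A\cup B$ block of $(K_{A\cup B\cup D})^{-1}$, so we recover \eqref{eq:sr}.

\section{DPPs and Graphical Models}
We next translate Theorem~\ref{thm:exact} into the language of graphs.

\subsection{DPPs and bidirected graphical models}
\begin{coro}\label{cor:faithful}
Every Rayleigh distribution, and so every DPP and every fixed-size DPP, is faithful to $G_b(P)$. In particular it is downward-stable: $A\ci B\cd C$ implies $A\ci B\cd C'$ for all $C'\subseteq C$.
\end{coro}

This answers the question of \citet{sad19} on downward-stability: no condition on $K$ is needed. Their proposed counterexample checks only one of the two contexts.

\begin{example}\label{ex:sr}
The kernel at the end of Section~3 of \citet{sad19} has $K_{12}=0.04$, $K_{13}=-0.10$, $K_{23}=-0.22$ and $K_{33}=0.54$. By \eqref{eq:cond}, the $(1,2)$ entry of the conditional kernel is $0.04-0.022/0.54\approx0$ when $X_3=1$. When $X_3=0$ it is $0.04+0.022/0.46\approx0.088$. Hence $1\ci2\cd3$ does not hold.
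\end{example}

\subsection{DPPs and undirected graphical models}
A distribution is Markov to an undirected graph $H$ if $A\ci B\cd C$ whenever every path of $H$ from $A$ to $B$ meets $C$. When no context is fixed, such a graph can record nothing about a DPP beyond its independent blocks.

\begin{coro}
A Rayleigh distribution is Markov to an undirected graph $H$ if and only if every connected component of $G_b(P)$ is complete in $H$.
\end{coro}
\begin{proof}
Suppose that $P$ is Markov to $H$ and that $i,j$ are not adjacent in $H$. Then $i\ci j\cd V\setminus\{i,j\}$, so $i$ and $j$ lie in different components by Theorem~\ref{thm:exact}. Conversely, suppose the components are complete in $H$ and $C$ separates $A$ from $B$ in $H$. Then no component meets both $A$ and $B$, so $A\perp_bB\cd C$.
\end{proof}

\section{DPPs and Approximate Conditional Independence}
Theorem~\ref{thm:exact} says that $\delta$ and $\eta$ vanish together. We now bound $\delta$ from below, first using one path and then using $\eta$.

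\subsection{Paths}
The next lemma says that conditioning on $X_k=1$ acts on the numbers $\sqrt{w_{uv}}$ much as a Schur complement does, even when there is no kernel. It rests on the discriminant of $\Delta_{uv}$ in a third variable, a device used by \citet{wag09}.

\begin{lemma}\label{lem:three}
If $P$ is strongly Rayleigh, $u,v,k$ are distinct and $p_k>0$, then
\[
\sqrt{w(u,v\cd1_k)}\ \ge\ \left|\sqrt{w_{uv}}-\frac{\sqrt{w_{uk}w_{kv}}}{p_k}\right| .
\]
\end{lemma}
\begin{proof}
Set $z_k=1+y$, set all other variables to $1$, and let $s=1+p_ky$. Then
\[
\Delta_{uv}=(p_u+q_{uk}y)(p_v+q_{vk}y)-s\,(q_{uv}+q_{uvk}y).
\]
We have $p_u+q_{uk}y=p_us-w_{uk}y$, and similarly for $v$. Also $q_{uv}+q_{uvk}y=q_{uv}s+(q_{uvk}-q_{uv}p_k)y$. Hence, for a constant $\gamma$ and all $y\neq0$,
\[
\Delta_{uv}=y^2\,h(s/y),\qquad h(t)=w_{uv}t^2+\gamma t+w_{uk}w_{kv}.
\]
The ratio $s/y$ takes every real value except $p_k$. So $h\ge0$ on $\mathbb R$, which gives $|\gamma|\le2\sqrt{w_{uv}w_{uk}w_{kv}}$. Letting $y\to\infty$, we get
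\[
p_k^2\,w(u,v\cd1_k)=q_{uk}q_{vk}-p_kq_{uvk}=h(p_k)\ge\big(p_k\sqrt{w_{uv}}-\sqrt{w_{uk}w_{kv}}\big)^2.\qedhere
\]
\end{proof}

Every node on an edge of $G_b(P)$ has $p_v>0$. Define the \emph{weight} of a path $\pi=(v_0,\dots,v_{m+1})$ by
\[
W(\pi)=\frac{w_{v_0v_1}w_{v_1v_2}\cdots w_{v_mv_{m+1}}}{p_{v_1}\cdots p_{v_m}} .
\]

\begin{lemma}\label{lem:path}
Let $P$ be strongly Rayleigh, and let $\pi$ be a path from $i$ to $j$ with $m$ inner nodes. There is a set $S\subseteq\pi^\circ$ with $q_S>0$ and
\[
q_S\;w(i,j\cd1_S)\prod_{k\in\pi^\circ\setminus S}p_k\ \ge\ 9^{-m}\,W(\pi).
\]
\end{lemma}
\begin{proof}
We use induction on $m$, for all strongly Rayleigh distributions at once. For $m=0$ take $S=\varnothing$. Let $m\ge1$, label the nodes of $\pi$ as $0,1,\dots,m+1$, and put $r_{st}=\sqrt{w_{st}/(p_sp_t)}\in[0,1]$. Then
\[
W(\pi)=\prod_{t=0}^{m+1}p_t\ \prod_{t=0}^{m}r_{t,t+1}^2 .
\]

Suppose first that $r_{st}\ge3^{-(t-s-1)}r_{s,s+1}\cdots r_{t-1,t}$ for some $s,t$ with $t-s\ge2$. Then $st$ is an edge. Deleting the nodes $T=\{s+1,\dots,t-1\}$ leaves a path $\sigma$ with
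\[
W(\sigma)\prod_{k\in T}p_k\ge9^{-|T|}W(\pi).
\]
The set $S$ that induction provides for $\sigma$ then works for $\pi$.

Otherwise,
\begin{equation}\label{eq:chord}
r_{st}\le3^{-(t-s-1)}\,r_{s,s+1}\cdots r_{t-1,t}\qquad\text{for all }s<t.
\end{equation}
Condition on $X_1=1$, and mark quantities of the conditional distribution with a prime. Lemma~\ref{lem:three} reads $\sqrt{w'_{st}}\ge\sqrt{p_sp_t}\,|r_{st}-r_{1s}r_{1t}|$. By \eqref{eq:chord} we have $r_{02}\le r_{01}r_{12}/3$, so
\[
\sqrt{w'_{02}}\ge\frac23\,\frac{\sqrt{w_{01}w_{12}}}{p_1}.
\]
For $2\le t\le m$, \eqref{eq:chord} gives $r_{1t}\le3^{-(t-2)}$ and $r_{1,t+1}\le3^{-(t-1)}r_{t,t+1}$, so
\[
\sqrt{w'_{t,t+1}}\ge(1-3^{3-2t})\sqrt{w_{t,t+1}} .
\]
Thus $\pi'=(0,2,3,\dots,m+1)$ is a path in the graph of the conditional distribution. Moreover $p'_t\le p_t$ for $t\ge2$, and
\[
\prod_{t\ge2}(1-3^{3-2t})\ge1-\sum_{t\ge2}3^{3-2t}=\frac58 .
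\]
It follows that
\[
p_1W'(\pi')\ge\Big(\frac23\cdot\frac58\Big)^2W(\pi)\ge\frac19\,W(\pi).
\]
Let $S'$ be given by induction for $\pi'$ in the conditional distribution, and put $S=S'\cup\{1\}$. Then $q_S=p_1q'_{S'}>0$ and
\[
q_S\,w(i,j\cd1_S)\prod_{k\in\pi^\circ\setminus S}p_k
\ \ge\ p_1\,q'_{S'}\,w'(i,j\cd1_{S'})\prod_{k\in\pi^\circ\setminus S}p'_k
\ \ge\ 9^{-(m-1)}p_1W'(\pi')\ \ge\ 9^{-m}W(\pi).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:path}
Let $P$ be strongly Rayleigh. For every path $\pi$ from $A$ to $B$ with $\pi^\circ\subseteq C$,
\[
\delta(A,B\cd C)\ge9^{-|\pi^\circ|}\,W(\pi).
\]
\end{theorem}
\begin{proof}
Let $i,j$ be the ends of $\pi$, and take $S$ from Lemma~\ref{lem:path}. By Proposition~\ref{prop:mono}(a),
\[
\delta(A,B\cd C)\ge\delta(i,j\cd C)\ge\delta(i,j\cd S)\ge q_S\,w(i,j\cd1_S)\ge9^{-|\pi^\circ|}W(\pi).\qedhere
\]
\end{proof}

The path may have chords, and nothing is assumed about the other elements of $C$. The next example shows that $W(\pi)$ is the right quantity, up to a constant factor per node.

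\begin{example}\label{ex:tri}
Let $K$ be an $n\times n$ tridiagonal kernel with diagonal entries $p$ and adjacent entries $a$, where $0<2a<\min(p,1-p)$. Take $A=\{1\}$, $B=\{n\}$ and $C=\{2,\dots,n-1\}$. By \eqref{eq:cond} and Cramer's rule, $|K^x_{1n}|=a^{n-1}/P(X_C=x)$. Hence
\begin{equation}\label{eq:tri}
\eta(A,B\cd C)=a^2,\qquad \delta(A,B\cd C)=a^{2n-2}\sum_{x\in\{0,1\}^C}\frac1{P(X_C=x)} .
\end{equation}
For the only path $\pi$ from $1$ to $n$, the ratio $\delta/W(\pi)$ tends to $(1-p)^{-(n-2)}$ as $a\to0$. Since $p$ can be small, the constant $1/9$ in Theorem~\ref{thm:path} cannot be replaced by any number larger than $1$.
\end{example}

\subsection{Cuts}
On a large base set every single path may have negligible weight although $\eta$ is not small. We then have to add up many paths, which we find by means of a flow. Inequality \eqref{eq:length} below is a weighted form of the bound on the size of an acyclic flow used by \citet{kar98}.

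\begin{lemma}\label{lem:flow}
Let $P$ be Rayleigh, with $\E N_U\le\kappa$ and $\eta(A,B\cd C)\ge\eps$, where $0<\eps\le1$. Then $C$ has a linear order with the following property. If $\Pi$ is the set of paths from $A$ to $B$ whose inner nodes lie in $C$ and appear in increasing order, then
\[
\Psi:=\sum_{\pi\in\Pi}9^{-|\pi^\circ|}W(\pi)\ \ge\ \eps\,\exp\Big\{-\frac{\kappa}{\sqrt\eps}\Big(\frac32\log\frac1\eps+\frac9e\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
Give capacity $w_{uv}$ to each arc $(u,v)$ with $u\in A\cup C$, $v\in C\cup B$ and $u\ne v$. By the max-flow min-cut theorem there is a flow $0\le\phi_{uv}\le w_{uv}$ of value $\eps$ from $A$ to $B$. After cancelling directed cycles, we can order $U$, with $A$ first and $B$ last, so that $\phi_{uv}>0$ only if $u<v$.

Let $\phi_u=\sum_v\phi_{uv}$. Start a random path at $i\in A$ with probability $\phi_i/\eps$, and step from $u$ to $v$ with probability $\phi_{uv}/\phi_u$ until $B$ is reached. The path lies in $\Pi$, and its law $\nu$ is given on its support by
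\[
\nu(\pi)=\frac1\eps\prod_{uv\in\pi}\phi_{uv}\Big/\prod_{k\in\pi^\circ}\phi_k .
\]
By conservation of flow, it visits $k\in C$ with probability $\phi_k/\eps$ and uses the arc $(u,v)$ with probability $\phi_{uv}/\eps$.

We first show that
\begin{equation}\label{eq:length}
\sum_{k\in C}\phi_k\le\sum_{u<v}\phi_{uv}\le3\kappa\sqrt\eps .
\end{equation}
Place consecutive intervals $J_u$ of lengths $p_u$ in $[0,\kappa]$, in the chosen order, and let $c_u$ be their midpoints. Along an increasing path the increments $c_v-c_u$ sum to at most $\kappa$. Averaging over $\nu$ gives $\sum\phi_{uv}(c_v-c_u)\le\eps\kappa$. So the arcs with $c_v-c_u\ge\sqrt\eps$ carry total flow at most $\kappa\sqrt\eps$.

For any other pair $u<v$ we have $(p_u+p_v)/2\le c_v-c_u<\sqrt\eps$. The rectangle $J_u\times J_v$ then lies in the strip $\{(s,t):0\le s\le\kappa,\ 0\le t-s\le2\sqrt\eps\}$, which has area $2\kappa\sqrt\eps$. These rectangles have disjoint interiors and areas $p_up_v\ge\phi_{uv}$. This proves \eqref{eq:length}.

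Since $w_{uv}\ge\phi_{uv}$, we have $W(\pi)\ge\eps\,\nu(\pi)\prod_{k\in\pi^\circ}(\phi_k/p_k)$. By Jensen's inequality,
\[
\Psi\ \ge\ \eps\;\E_\nu\prod_{k\in\pi^\circ}\frac{\phi_k}{9p_k}
\ \ge\ \eps\exp\Big\{-\frac1\eps\sum_{k\in C:\,\phi_k>0}\phi_k\log\frac{9p_k}{\phi_k}\Big\}.
\]
The inequality $\log t\le t/e$ with $t=9\sqrt\eps\,p_k/\phi_k$ gives
\[
\phi_k\log\frac{9p_k}{\phi_k}\le\frac{\phi_k}2\log\frac1\eps+\frac9e\sqrt\eps\,p_k .
\]
Summing over $k$ and using \eqref{eq:length} completes the proof.
\end{proof}

\begin{theorem}\label{thm:cut}
Let $0<\eps\le1/64$.

(a) If $P$ is strongly Rayleigh, $\E N_U\le\kappa$ and $\eta(A,B\cd C)\ge\eps$, then
\[
\delta(A,B\cd C)\ \ge\ \eps^{\,6\kappa/\sqrt\eps}.
\]

(b) For every $\kappa\ge8\sqrt\eps$ there are a DPP and sets $A,B,C$ with $\E N_U\le\kappa$, $\eta(A,B\cd C)=\eps$ and
\[
\delta(A,B\cd C)\ \le\ \eps^{\,\kappa/(12\sqrt\eps)} .
\]
\end{theorem}
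\begin{proof}
(a) Let $Z=w(A,B\cd X_C)\ge0$ and $\delta=\E Z$. For $S\subseteq C$ with $q_S>0$, apply Proposition~\ref{prop:mono}(a) to the conditional distribution given $X_S=1_S$. This gives
\[
q_S\,w(A,B\cd1_S)\le\E\big[Z\,\mathbf 1\{S\subseteq Y\}\big].
\]
Take $\Pi$ and $\Psi$ from Lemma~\ref{lem:flow}. To each $\pi\in\Pi$ assign its ends $i,j$, a set $S$ from Lemma~\ref{lem:path}, and $T=\pi^\circ\setminus S$. The inner nodes of $\pi$ are increasing, so $(i,j,S,T)$ determines $\pi$. Therefore
\[
\Psi\le\sum_{T\subseteq C}\prod_{k\in T}p_k\ \sum_{S\subseteq C:\,q_S>0}q_S\,w(A,B\cd1_S)\le e^{\kappa}\,\E\big[Z\,2^{N_C}\big].
\]
By \eqref{eq:dd} in the conditional distributions, $Z\le\E(N_A\cd X_C)$. With \eqref{eq:mom}, this gives
\[
\E\big[Z\,4^{N_C}\big]\le\E\big[N_A4^{N_C}\big]\le\E\,4^{N_U}\le e^{3\kappa}.
\]
The Cauchy--Schwarz inequality now yields $\Psi^2\le e^{2\kappa}\,\E[Z]\,\E[Z4^{N_C}]\le e^{5\kappa}\delta$.

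Put $L=\log(1/\eps)$ and $R=\kappa/\sqrt\eps$. By Lemma~\ref{lem:flow},
\[
\log(1/\delta)\le2L+3RL+5\kappa+18R/e .
\]
Any cut satisfies $\eps\le w(A',B')\le\E N_{A'}\,\E N_{B'}\le\kappa^2/4$. So $R\ge2$ and $2L\le RL$. Also $\kappa\le R/8$, and $5/8+18/e<2\log64\le2L$, so the last two terms sum to at most $2RL$. Hence $\log(1/\delta)\le6RL$.

(b) In Example~\ref{ex:tri} take $a=\sqrt\eps$, $p=4a\le1/2$ and $n=\lfloor\kappa/(4a)\rfloor$. Then $n\ge2$, so $n\ge\kappa/(6a)$, and $\E N_U=4an\le\kappa$. The diagonal entries of $K_C-I_x$ have modulus at least $4a$, and its off-diagonal part has operator norm at most $2a$. All its singular values are thus at least $2a$, and $P(X_C=x)\ge(2a)^{n-2}$. By \eqref{eq:tri}, $\eta=\eps$ and $\delta\le a^n\le\eps^{\kappa/(12\sqrt\eps)}$.
\end{proof}

For a DPP, setting the blocks $K_{A',B'}$ and $K_{B',A'}$ of $K_U$ to zero produces another kernel. By Theorem~\ref{thm:exact}, $\sqrt{2\eta}$ is therefore exactly the Frobenius distance from $K_U$ to the set of kernels under which $A\ci B\cd C$. Solving the two bounds of Theorem~\ref{thm:cut} for $\eps$ gives the following.

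\begin{coro}
Fix $\kappa>0$. Over all finite DPPs with $\E N_U\le\kappa$ and $\delta(A,B\cd C)\le t$, the supremum of the Frobenius distance from $K_U$ to the kernels with $A\ci B\cd C$ is
\[
\Theta\!\left(\kappa\,\frac{\log\log(1/t)}{\log(1/t)}\right)\qquad\text{as }t\to0,
\]
with absolute implied constants.
\end{coro}

Our lower bounds on $\delta$ also bound the conditional mutual information. Let $P^*$ have the same marginals as $P$ on $A\cup C$ and $B\cup C$, and satisfy $A\ci B\cd C$. Then $\delta=\sum_x N_AN_B\,(P^*(x)-P(x))$, the sum being over $\{0,1\}^U$. Moreover $\sum_x(\sqrt{P(x)}-\sqrt{P^*(x)})^2$ is at most the Kullback--Leibler divergence of $P$ from $P^*$, which is $I(X_A;X_B\cd X_C)$. Using Cauchy--Schwarz, $2N_A^2N_B^2\le N_A^4+N_B^4$ and \eqref{eq:mom}, we obtain
\[
I(X_A;X_B\cd X_C)\ge\frac{\delta(A,B\cd C)^2}{2(\kappa+2)^4}.
\]

\section{DPPs on General Spaces}\label{sec:general}
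Since Theorem~\ref{thm:cut} does not involve $|V|$, it survives passage to the limit. Let $V$ now be a locally compact Polish space with a Radon measure $\mu$. Let $0\preceq K\preceq I$ be a self-adjoint, locally trace class operator on $L^2(\mu)$. There is a unique point process $Y$ with correlation functions $\rho_k(x_1,\dots,x_k)=\det[K(x_r,x_s)]$ \citep{sos00}. As usual, the diagonal is normalized so that $\int f(x)K(x,x)\,d\mu(x)$ is the trace of $fK$ on compact sets.

For disjoint Borel sets, $A\ci B\cd C$ means that $Y\cap A$ and $Y\cap B$ are independent given $Y\cap C$. Put $w(A,B)=\int_A\int_B|K(x,y)|^2\,d\mu\,d\mu$, and let $\eta(A,B\cd C)$ be the infimum of $w(A',B')$ over Borel cuts. When $\E N_{A\cup B}<\infty$, put $\delta(A,B\cd C)=-\E\Cov(N_A,N_B\cd Y\cap C)$.

\begin{lemma}\label{lem:cont}
Let $K_n$ and $K$ be kernels on $U$ of trace at most $\kappa$, with $K_n\to K$ in trace norm. Then $\delta(A,B\cd C)$ under $K_n$ converges to $\delta(A,B\cd C)$ under $K$.
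\end{lemma}
\begin{proof}
The kernels converge in $L^2(\mu^2)$ and their diagonals converge in $L^1(\mu)$. It suffices to treat a subsequence along which both converge almost everywhere. The correlation functions $\rho^n_k$ then converge almost everywhere to $\rho_k$. By Hadamard's inequality they are dominated by $\prod_rK_n(x_r,x_r)$, which converges in $L^1(\mu^k)$. So $\|\rho_k^n-\rho_k\|_1\to0$, and this norm is at most $2\kappa^k$.

The Janossy densities are $j_k=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\rho_{k+l}\,d\mu^l$. Hence
\[
\sum_k\frac1{k!}\|j^n_k-j_k\|_1\le\sum_k\frac{2^k}{k!}\|\rho^n_k-\rho_k\|_1\to0,
\]
that is, the laws converge in total variation.

For bounded $f$, the number $\E\Var(f(Y)\cd Y\cap C)$ is the infimum of $\E(f(Y)-h(Y\cap C))^2$ over measurable $h$ with $|h|\le\sup|f|$. It is therefore continuous in total variation. Its square root is a seminorm in $f$ that is dominated by the $L^2$ norm. The bound \eqref{eq:mom} holds for all the processes, again by Hadamard's inequality. So, by truncation, the convergence extends to $f=N_A\pm N_B$. Polarization gives the claim.
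\end{proof}

\begin{theorem}\label{thm:general}
Let $A,B,C$ be disjoint Borel subsets of $V$.

(a) If $\E N_U\le\kappa<\infty$, then the conclusions of Proposition~\ref{prop:mono} and Theorem~\ref{thm:cut}(a) hold.

(b) Without any finiteness assumption, $A\ci B\cd C$ if and only if there is a Borel cut $(A',B')$ with $K(x,y)=0$ for almost all $(x,y)\in A'\times B'$.
\end{theorem}
\begin{proof}
(a) Restrict $K$ to $U$, where it has trace at most $\kappa$. For each $n$ choose finitely many disjoint Borel cells of finite positive measure. Let $E_n$ be the orthogonal projection onto the span of the functions $e_c=\mathbf 1_c/\sqrt{\mu(c)}$, where $c$ ranges over these cells. We can arrange that $E_n\to I$ strongly, and that each cell lies in one part of any prescribed finite Borel partition refining $(A,B,C)$. Then $K_n=E_nKE_n$ has trace at most $\kappa$ and tends to $K$ in trace norm.

Draw the finite DPP on the cells with kernel $(\langle e_c,Ke_d\rangle)_{c,d}$, and place one point in each selected cell, independently and according to normalized $\mu$. Comparing correlation functions shows that this is the DPP with kernel $K_n$. The positions within the cells add no information about the other cells. So this process and the finite DPP have the same $\delta$, and the same $w$ on unions of cells.

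By Lemma~\ref{lem:cont}, these values of $\delta$ converge to that of $K$. Replacing $K$ by $K_n$ changes $\sqrt{w(A',B')}$ by at most the Hilbert--Schmidt norm of $K-K_n$, uniformly over cuts. If $\eta\ge\eps$ and $0<\eps'<\eps$, the finite DPPs thus have minimum cut at least $\eps'$ for large $n$. Apply Theorem~\ref{thm:cut}(a), let $n\to\infty$, and then let $\eps'\uparrow\eps$. The two parts of Proposition~\ref{prop:mono} pass to the limit in the same way, with cells adapted to the given subset $C'$ or to a given cut.

(b) If such a cut exists, the correlation functions factorize over $A'$ and $B'$. Then $A'\ci B'$, and $A\ci B\cd C$ by weak union.

Conversely, suppose $A\ci B\cd C$. Take compact sets $D_n\uparrow V$, and put $A_n=A\cap D_n$, and likewise $B_n$, $C_n$, $U_n$. By the monotonicity in (a) and $L^2$ martingale convergence,
\[
\delta(A_n,B_n\cd C_n)\le\lim_{l\to\infty}\delta(A_n,B_n\cd C_l)=\delta(A_n,B_n\cd C)=0 .
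\]
The lower bound in (a) forces $\eta(A_n,B_n\cd C_n)=0$. Choose cuts $(A_n',B_n')$ of $U_n$ with $w(A_n',B_n')\le1/n$, and let $f_n=\mathbf 1_{A_n'}$.

Along a subsequence, $f_n$ converges weak$^*$ in $L^\infty(U)$ to some $f$. We may take $f$ Borel, with $0\le f\le1$, $f=1$ on $A$ and $f=0$ on $B$. Product functions span a dense subspace of $L^1(U^2)$, so $f_n(x)(1-f_n(y))$ converges weak$^*$ to $f(x)(1-f(y))$. Since $|K|^2$ is integrable on $U_l^2$, for every $l$ we get
\[
\iint_{U_l^2}|K(x,y)|^2f(x)(1-f(y))\,d\mu\,d\mu
=\lim_n\iint_{U_l^2}|K(x,y)|^2f_n(x)(1-f_n(y))\,d\mu\,d\mu=0 .
\]
The cut $A'=\{f=1\}$, $B'=\{f<1\}$ has the required property.
\end{proof}

For instance, consider a DPP on $\mathbb R^d$ with $K(x,y)=k(x-y)$, where $k$ is continuous and $k(0)>0$. If $K$ vanished almost everywhere across a partition of $\mathbb R^d$, every sufficiently small ball would lie in one part up to a null set. By connectedness, one part would be null. Hence any two disjoint regions of positive volume are dependent given the rest of the configuration, however far apart they are, and even if $k$ has compact support.

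\section{Summary}
Every conditional independence of a DPP comes from a block decomposition of the kernel on the variables involved. This holds on finite, countable and continuous spaces. In the finite case it means that DPPs, and all Rayleigh distributions, are faithful to their bidirected graphs. Here they differ from Gaussian distributions, for which path contributions can cancel. In a DPP they can cancel in a particular context, but not in all contexts at once. Theorems~\ref{thm:path} and~\ref{thm:cut} measure how much dependence must remain.

Some questions are left open. We do not know whether Theorem~\ref{thm:path} holds with $1$ in place of $9$, or what the best constant in the exponent of Theorem~\ref{thm:cut} is. The quantitative proofs use the strong Rayleigh property, and we do not know whether the same rates hold for Rayleigh distributions. Finally, we have not treated the other question of \citet{sad19}, on upward-stability within the fixed context $X_C=1_C$. By \eqref{eq:sr}, for real kernels it is the same as the corresponding question for a Gaussian vector with covariance matrix $K$.

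\end{document}
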